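\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\DeclarePairedDelimiter\floor{\lfloor}{\rfloor}
\DeclarePairedDelimiter\ket{\lvert}{\rangle}
\DeclarePairedDelimiter\bra{\langle}{\rvert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\SWAP}{\mathrm{SWAP}}

\title{Time-Efficient Quantum Entropy Estimator via Taylor Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Wang and Zhang showed that the von Neumann entropy $S(\rho)$ of an $N$-dimensional quantum state $\rho$ can be estimated from its samples in time $\widetilde O(N^2)$, and gave companion bounds for the R\'enyi entropy $S_\alpha(\rho)$. We give a short, elementary proof of these results. For rank at most $r$ and additive error $\varepsilon$, we obtain the following estimators, each spending $O(\log N)$ gates per sample.
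\begin{itemize}
\item An estimator for $S(\rho)$ with $O(r^2\log^2(2r/\varepsilon)/\varepsilon^4)$ samples.
\item An estimator for $S_\alpha(\rho)$ with $O(r^{4/\alpha-2}/\varepsilon^{4/\alpha})$ samples if $0<\alpha<1$, and $O(r^{4-2/\alpha}/\varepsilon^{3+2/\alpha})$ samples if $\alpha>1$.
\end{itemize}
These bounds are at least as good as the original ones in every parameter.

The proof rests on one observation: a Hadamard test on partial swaps gives unbiased estimates of the terms of a Taylor series centered at the \emph{imaginary} point $i\sqrt n$. It therefore suffices to expand $\ln x$ or $x^{\alpha-1}$ there to degree $n$. No samplizer, Hamiltonian simulation, or quantum singular value transformation is involved. Separately, we give a direct proof of Wang and Zhang's samplizer theorem, with the tight sample complexity $\Theta(Q^2/\delta)$.
\end{abstract}

\tableofcontents

\section{Introduction}

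The von Neumann entropy and the R\'enyi entropy of a quantum state $\rho$ are
\[
S(\rho)=-\tr(\rho\ln\rho),\qquad S_\alpha(\rho)=\frac{1}{1-\alpha}\ln\tr(\rho^\alpha).
\]
Acharya, Issa, Shende, and Wagner \cite{AISW20} estimated them from independent samples of $\rho$ by weak Schur sampling. In dimension $N$, their estimator for $S(\rho)$ takes $O(N^2)$ samples and $\widetilde O(N^6)$ time.\footnote{$\widetilde O(\cdot)$ hides polylogarithmic factors.} Wang and Zhang \cite{WZ24} reduced the time to $\widetilde O(N^2)$, and found estimators for $S_\alpha(\rho)$ whose time is likewise nearly linear in the number of samples.

Their proof has several layers. Samples are turned into the evolution $e^{-i\rho t}$ by density matrix exponentiation \cite{LMR14,KLL+17}. The evolution is turned into a block-encoding of $\rho$ by quantum singular value transformation (QSVT) \cite{GSLW19,GP22}. These two steps form their \emph{samplizer}. A second use of QSVT then applies a bounded polynomial approximation of the logarithm or of a power. For the R\'enyi entropy, all of this runs inside a recursion on $\alpha$. This suggests a question:
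\[
\textit{Is there a time-efficient entropy estimator with an elementary analysis?}
\]

\subsection{Main results}

We answer this question with a proof whose only imported tools are the Hadamard test and Hoeffding's inequality.

The model is that of \cite{WZ24}. An estimator receives samples of an $N$-dimensional state $\rho$ and an upper bound $r$ on its rank; one may always take $r=N$. Time counts one- and two-qubit gates and one-qubit measurements. We say that an algorithm has \emph{cost} $M$ if, in the worst case, it uses at most $M$ samples and $O(M\log N)$ time. Throughout, $\varepsilon,\delta\in(0,1)$, and implied constants may depend on the fixed order $\alpha$. Table~\ref{tab:compare} compares the bounds.

\begin{table}[htp]
\centering
\caption{Cost of entropy estimation to additive error $\varepsilon$, with constant failure probability.}
\label{tab:compare}
\begin{tabular}{llll}
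\toprule
 & $0<\alpha<1$ & von Neumann & $\alpha>1$\\
\midrule
\cite{WZ24} & $\widetilde O(r^{4/\alpha-2}/\varepsilon^{1+4/\alpha})$ & $\widetilde O(r^2/\varepsilon^5)$ & $\widetilde O(r^{4-2/\alpha}/\varepsilon^{3+2/\alpha})$\\
This paper & $O(r^{4/\alpha-2}/\varepsilon^{4/\alpha})$ & $O(r^2\log^2(2r/\varepsilon)/\varepsilon^4)$ & $O(r^{4-2/\alpha}/\varepsilon^{3+2/\alpha})$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Von Neumann entropy estimator}

\begin{theorem}[Theorem~\ref{thm:von} simplified]
For constant additive error, $S(\rho)$ can be estimated at cost $O(N^2\log^2N)$.
\end{theorem}

This implies \cite[Theorem 1.1]{WZ24}. Theorem~\ref{thm:von} implies the full version \cite[Theorem 4.3]{WZ24}, with its dependence on rank, error, and failure probability.

\subsubsection{R\'enyi entropy estimator}

\begin{theorem}[Theorems~\ref{thm:lt1} and \ref{thm:gt1} simplified]
For constant additive error, $S_\alpha(\rho)$ can be estimated at cost $O(N^{4/\alpha-2})$ if $0<\alpha<1$, and at cost $O(N^{4-2/\alpha})$ if $\alpha>1$.
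\end{theorem}

This implies \cite[Theorem 1.2]{WZ24}. Again, the detailed statements imply the full versions \cite[Theorems 5.8 and 5.13]{WZ24}.

\subsubsection{Samplizer}

Our estimators do not use the samplizer. Since it has other applications, we also give a short proof of \cite[Theorem 1.3]{WZ24}.

\begin{theorem}[Theorems~\ref{thm:samp} and \ref{thm:samp-lb} informal]
To simulate a circuit with $Q\ge2$ queries to a block-encoding of $\rho/2$ within error $\delta\le1/14$, $\Theta(Q^2/\delta)$ samples of $\rho$ are sufficient and, in the worst case, necessary.
\end{theorem}

The upper bound removes the factor $\log^2(Q/\delta)$ from the original one, as asked in \cite[Section 1.5, Question 1]{WZ24}.

\subsection{Techniques}

\subsubsection{An imaginary center}

For real $\tau$, the operator $I+i\tau\,\SWAP$ is $\sqrt{1+\tau^2}$ times a unitary. Apply this unitary between one fixed sample and each of $k$ further samples. A Hadamard test on the product estimates
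\[
\tr\bigl(\rho\,(I+i\tau\rho)^k\bigr)
\]
without bias, once the outcome is multiplied by $(1+\tau^2)^{k/2}$. For $\tau=1/\sqrt n$ and $k\le n$, this factor is at most $\sqrt e$. The imaginary unit matters here: the operator $I+\tau\,\SWAP$ has norm $1+\tau$, and $(1+\tau)^n$ is exponential in $\sqrt n$.

Up to scaling, the functions $(1+ix/\sqrt n)^k$ are the Taylor monomials at $x=i\sqrt n$. We therefore expand $-\ln x$ at that point. In the variable $z=1+ix/\sqrt n$, this is just the series $-\ln(1-z)=\sum_k z^k/k$. Its first $n$ coefficients sum to $O(\log n)$, which controls the variance. Its remainder is $O(1/(x\sqrt n))$, so each eigenvalue contributes $O(1/\sqrt n)$ to the bias. Taking $n\approx r^2/\varepsilon^2$ finishes the proof.

\subsubsection{From the logarithm to powers}

For $0<\alpha<1$, we replace the logarithmic series by the binomial series. For $\alpha>1$, the target $\tr(\rho^\alpha)$ can be small, while the first binomial coefficients are large. These coefficients nearly cancel, so a moving average makes them small. The length of the average depends on the order of magnitude of $\tr(\rho^\alpha)$, which we find by the usual method of halving a guess.

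\subsection{Related work}

The closest earlier circuit is due to Wang, Zhao, and Wang \cite{WZW23}. They run the Hadamard test on the partial swaps of Lloyd, Mohseni, and Rebentrost \cite{LMR14}, and sample the terms of a series at random. The case $k=1$ of our identity \eqref{eq:key} appears in their analysis. They regard the circuit as an approximation to $\tr(\rho\cos(\rho t))$, and convert a real Taylor series into a Fourier series, which leads to $\widetilde O(r^2/\varepsilon^7)$ samples (see \cite{KTH+26}). Our contribution is to use the exact output of this circuit as a Taylor monomial. This removes both the simulation error and the Fourier approximation.

Wada, Kato, Harada, and Yamamoto \cite{WKHY25} already rescale the outcomes of controlled partial swaps to reduce the bias of density matrix exponentiation. They then estimate entropy by quantum signal processing. Linear combinations of swap tests are used by Yao, Liu, Lin, and Wang \cite{YLLW24}. The sample bound $\widetilde O(r^2/\varepsilon^4)$ for $S(\rho)$ is not new: it was obtained by sample-to-query lifting in \cite{CWZ25} and recovered with QSVT in \cite{KTH+26}.

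Fewer samples suffice when time is not the objective. Chen, Gao, and Wang \cite{CGW26} give a sample-optimal estimator for $S(\rho)$, and Chen and Wang \cite{CW26} give nearly sample-optimal ones for $S_\alpha(\rho)$. We know of no near-linear-time implementation of their measurements. The lower bounds of \cite{FOW26,Wan26} show that the exponent in $N^2$ cannot be lowered. We do not revisit lower bounds for entropy estimation here.

Our samplizer combines two known ideas: the arcsine series, used to pass from evolutions to block-encodings in \cite{GSLW19,GP22}, and the simulation of polynomials in a state by cyclic shifts \cite{KLL+17}. Our lower bound follows the repeat-and-distinguish argument of \cite{KLL+17}, which Arihara and Murao \cite{AM26} also apply to a single query. Simulations without logarithmic factors were known for pure states \cite{WZ24b} and for random state-preparation oracles \cite{TWZ25}.

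\subsection{Discussion}

Two questions remain.
\begin{enumerate}
\item Can the optimal dependence on $\varepsilon$ in \cite{CGW26} be reached with $O(\log N)$ gates per sample?
\item Can the R\'enyi sample bounds of \cite{CW26} be reached with $O(\log N)$ gates per sample?
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and bounds one integral. Section~\ref{sec:test} contains the quantum part of the entropy estimators. Sections~\ref{sec:von} and \ref{sec:renyi} apply it to the von Neumann and R\'enyi entropies. Section~\ref{sec:samp}, on the samplizer, is independent of the rest.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

Each sample occupies $\ceil{\log_2N}$ qubits, where $N\ge2$. A sum $\sum_x$ runs over the nonzero eigenvalues of $\rho$, with multiplicity. It has at most $r$ terms, and $\sum_x x=1$. Complex logarithms and powers take their principal values.

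The \emph{weight} of a polynomial or power series $p(z)=\sum_kc_kz^k$ is $\wt(p)=\sum_k\abs{c_k}$. It is subadditive and submultiplicative. For an integer $n\ge1$ and a complex polynomial $p$, put
\[
z_x=1+\frac{ix}{\sqrt n},\qquad
F_n(p)=\Real\sum_x x\,p(z_x)=\Real\tr\bigl(\rho\,p(I+i\rho/\sqrt n)\bigr).
\]

\subsection{Standard tools}

The \emph{Hadamard test} (see \cite{AJL09}) for a unitary $V$ and a state $\omega$ prepares a test qubit in $\ket+$, applies $V$ to $\omega$ controlled on that qubit, and measures the qubit in the basis $\ket\pm$. The outcome $\pm1$ has mean $\Real\tr(V\omega)$.

By \emph{Hoeffding's inequality} \cite{Hoe63}, the average of $\ceil{2B^2\eta^{-2}\ln(2/\delta)}$ independent copies of a random variable in $[-B,B]$ is within $\eta$ of its mean with probability at least $1-\delta$.

\subsection{A remainder integral}

The point $z_x$ lies just outside the unit disk, so we bound Taylor remainders in integral form.

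\begin{lemma}\label{lem:int}
Let $a>0$, $0<x\le1$, and $y=x/\sqrt n$. Integrating along the line segment,
\[
\abs*{\int_0^{z_x}\frac{w^n}{(1-w)^a}\,dw}\le\frac{e^{\max\{1,a\}/2}}{n\,y^a}.
\]
\end{lemma}

\begin{proof}
The segment meets the real axis only at $0$, so it avoids the branch cut $[1,\infty)$. The distance from $1$ to the line through $0$ and $z_x=1+iy$ is $y/\abs{z_x}$. Since $\abs{z_x}^2\le1+1/n$, the modulus of the integral is at most
\[
\frac{\abs{z_x}^{n+1}}{n+1}\cdot\frac{\abs{z_x}^a}{y^a}
\le\frac{(1+1/n)^{(n-1+a)/2}}{n\,y^a}
\le\frac{e^{\max\{1,a\}/2}}{n\,y^a}.\qedhere
\]
\end{proof}

\section{Partial-Swap Test}\label{sec:test}

\begin{theorem}[Partial-swap test]\label{thm:test}
Let $0<\eta\le W$, and let $p$ be a polynomial of degree $d=O(n)$ with $\wt(p)\le W$. Then $F_n(p)$ can be estimated within $\eta$, with probability at least $1-\delta$, at cost $O(nW^2\eta^{-2}\log(2/\delta))$.
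\end{theorem}

\begin{proof}
Place samples of $\rho$ in registers $0,1,\dots,d$. Let $\SWAP_j$ exchange registers $0$ and $j$. With $\tau=1/\sqrt n$ and $\theta=\arctan\tau$, define the partial swap
\[
V_j=e^{i\theta\,\SWAP_j}=\frac{I+i\tau\,\SWAP_j}{\sqrt{1+\tau^2}}.
\]
A product of $t$ distinct operators $\SWAP_j$ is a cycle on $t+1$ registers. Its expectation is $\tr(\rho^{t+1})$, because in an eigenbasis of $\rho$ the cycle forces all $t+1$ indices to agree. Expanding $V_k\cdots V_1$ therefore gives
\begin{equation}\label{eq:key}
(1+\tau^2)^{k/2}\tr\bigl(V_k\cdots V_1\,\rho^{\otimes(d+1)}\bigr)
=\sum_{t=0}^k\binom kt(i\tau)^t\tr(\rho^{t+1})
=\sum_x x\,z_x^k.
\end{equation}

Write $p(z)=\sum_k\abs{c_k}e^{i\phi_k}z^k$, which we may assume is nonzero, and put
\[
B=\sum_k\abs{c_k}(1+\tau^2)^{k/2}\le e^{d/(2n)}W=O(W).
\]
Draw $k$ with probability $\pi_k=\abs{c_k}(1+\tau^2)^{k/2}/B$, run the Hadamard test for $e^{i\phi_k}V_k\cdots V_1$, and multiply the outcome by $B$. By \eqref{eq:key}, the result has mean exactly $F_n(p)$. By Hoeffding's inequality, $O(W^2\eta^{-2}\log(2/\delta))$ trials suffice. Each trial uses $d+1=O(n)$ samples.

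It remains to count gates. To apply a controlled $V_j$, write the eigenvalue $\pm1$ of $\SWAP_j$ into an ancilla (Hadamard, controlled swap, Hadamard), apply the controlled phase $e^{\pm i\theta}$, and uncompute the ancilla. This takes $O(\log N)$ gates.

The random choice of $k$ can also be built into a fixed circuit. Prepare $\sum_k\sqrt{\pi_k}\ket{1^k0^{d-k}}$ by a chain of $d$ controlled rotations. Controlled on the test qubit, apply $e^{i\phi_0}$, and then, for $j=1,\dots,d$, apply $e^{i(\phi_j-\phi_{j-1})}V_j$ if the $j$th bit is $1$. A trial thus takes $O(n\log N)$ gates.
\end{proof}

All polynomials below have explicit coefficients, so the circuits can be written down in classical polynomial time.

\section{Von Neumann Entropy Estimator}\label{sec:von}

Algorithm~\ref{alg:von} is the partial-swap test for $L_n(z)=\sum_{k=1}^nz^k/k$.

\begin{algorithm}[htp]
\caption{Estimating $S(\rho)$}\label{alg:von}
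\begin{algorithmic}[1]
\State $n\gets\ceil{16r^2/\varepsilon^2}$, \ $B\gets\sum_{k=1}^n(1+1/n)^{k/2}/k$, \ $R\gets\ceil{8B^2\varepsilon^{-2}\ln(2/\delta)}$.
\For{$j=1,\dots,R$}
\State Draw $k\in\{1,\dots,n\}$ with probability $(1+1/n)^{k/2}/(kB)$.
\State Run the Hadamard test for $V_k\cdots V_1$ on fresh samples, with outcome $Y_j\in\{\pm1\}$.
\EndFor
\State \Return $\frac BR\sum_jY_j-\frac12\ln n$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:von}
With probability at least $1-\delta$, the output of Algorithm~\ref{alg:von} is within $\varepsilon$ of $S(\rho)$. The cost is
\[
O\left(\frac{r^2}{\varepsilon^4}\log^2\frac{2r}{\varepsilon}\,\log\frac2\delta\right).
\]
\end{theorem}

\begin{proof}
The function $-\ln(1-w)-L_n(w)$ vanishes at $0$ and has derivative $w^n/(1-w)$. Lemma~\ref{lem:int} with $a=1$ gives
\[
\abs*{-\ln(1-z_x)-L_n(z_x)}\le\frac{2}{x\sqrt n}.
\]
The real part of $-\ln(1-z_x)$ is $-\ln x+\frac12\ln n$. Multiplying by $x$ and summing over the eigenvalues,
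\[
\abs*{S(\rho)+\tfrac12\ln n-F_n(L_n)}\le\frac{2r}{\sqrt n}\le\frac\varepsilon2.
\]
Now apply Theorem~\ref{thm:test} with $\eta=\varepsilon/2$ and $W=1+\ln n$.
\end{proof}

\section{R\'enyi Entropy Estimator}\label{sec:renyi}

Fix $\alpha>0$ with $\alpha\ne1$, and write $s=\alpha-1$ and $P=\tr(\rho^\alpha)$. It suffices to find $\widetilde P$ with
\begin{equation}\label{eq:rel}
\abs{\widetilde P-P}\le\varepsilon'P,\qquad\text{where }\varepsilon'=\min\{1,\abs s\}\,\varepsilon/2.
\end{equation}
Indeed, then $\abs{\ln(\widetilde P/P)}\le2\varepsilon'$, so $\frac1{1-\alpha}\ln\widetilde P$ is within $\varepsilon$ of $S_\alpha(\rho)$.

We use the binomial series
\begin{equation}\label{eq:binom}
(1-z)^{\alpha-1}=\sum_{k\ge0}c_kz^k,\qquad c_k=\prod_{j=1}^k\Bigl(1-\frac\alpha j\Bigr)=O\bigl((k+1)^{-\alpha}\bigr).
\end{equation}
The estimate holds because $0<1-\alpha/j\le e^{-\alpha/j}$ for $j>\alpha$. Define
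\[
T_n(z)=\sum_{k=0}^nc_kz^k,\qquad p_n(z)=(i\sqrt n)^s\,T_n(z).
\]

\begin{lemma}\label{lem:power}
There is $C\ge1$, depending only on $\alpha$, such that $\abs{x^\alpha-x\,p_n(z_x)}\le Cn^{-\alpha/2}$ for all $n\ge1$ and $0<x\le1$.
\end{lemma}

\begin{proof}
The recurrence $(k+1)c_{k+1}=(k-s)c_k$ gives $(1-w)T_n'(w)+sT_n(w)=-(n+1)c_{n+1}w^n$. Hence
\[
\frac{d}{dw}\,\frac{T_n(w)}{(1-w)^s}=-(n+1)c_{n+1}\frac{w^n}{(1-w)^\alpha}.
\]
The quotient on the left equals $1$ at $w=0$. At $w=z_x$ it equals $p_n(z_x)/x^s$, since $1-z_x=-ix/\sqrt n$. By Lemma~\ref{lem:int} and \eqref{eq:binom},
\[
\abs*{1-\frac{p_n(z_x)}{x^s}}=O\bigl(n^{-\alpha}(x/\sqrt n)^{-\alpha}\bigr)=O(n^{-\alpha/2}x^{-\alpha}).
\]
Multiply by $x^\alpha$.
\end{proof}

\subsection{The case of \texorpdfstring{$0<\alpha<1$}{0 < alpha < 1}}

\begin{theorem}\label{thm:lt1}
For $0<\alpha<1$, $S_\alpha(\rho)$ can be estimated within $\varepsilon$, with probability at least $1-\delta$, at cost $O(r^{4/\alpha-2}\varepsilon^{-4/\alpha}\log(2/\delta))$.
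\end{theorem}

\begin{proof}
Take $n=\ceil{(2Cr/\varepsilon')^{2/\alpha}}$. Lemma~\ref{lem:power} gives $\abs{P-F_n(p_n)}\le\varepsilon'/2$. By \eqref{eq:binom},
\[
\wt(p_n)=n^{s/2}\,O(n^{1-\alpha})=O(n^{(1-\alpha)/2}).
\]
Theorem~\ref{thm:test} estimates $F_n(p_n)$ within $\varepsilon'/2$ at cost $O(n^{2-\alpha}\varepsilon^{-2}\log(2/\delta))$, which is the stated bound. Since $P\ge1$, the estimate satisfies \eqref{eq:rel}.
\end{proof}

\subsection{The case of \texorpdfstring{$\alpha>1$}{alpha > 1}}

\begin{theorem}\label{thm:gt1}
For $\alpha>1$, $S_\alpha(\rho)$ can be estimated within $\varepsilon$, with probability at least $1-\delta$, at cost $O(r^{4-2/\alpha}\varepsilon^{-3-2/\alpha}\log(2/\delta))$.
\end{theorem}

Here $r^{1-\alpha}\le P\le1$. We first lower the weight of $p_n$, then estimate $P$ given an upper bound on it, and finally search for a good upper bound.

\subsubsection{A moving average}

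Let $\ell=\floor\alpha$, so that $0<s<\ell$. For an integer $m\ge1$, define
\[
A(z)=\frac{1+z+\dots+z^{m-1}}{m},\qquad g_m(z)=1-\bigl(1-A(z)^\ell\bigr)^{2\ell}.
\]
The polynomial $g_m$ is divisible by $A^\ell$, and is very close to $1$ near $z=1$. This way of raising the order of an average is classical in approximation theory, where it is called an iterated Boolean sum.

\begin{lemma}\label{lem:weight}
If $m\le n$, then $\wt(p_ng_m)=O((\sqrt n/m)^s)$.
\end{lemma}

\begin{proof}
Put $\sigma=s/\ell\in(0,1)$. By \eqref{eq:binom} with $\sigma$ in place of $\alpha$, the coefficients $b_k$ of $(1-z)^{\sigma-1}$ are positive, decreasing, and $O((k+1)^{-\sigma})$. Since $(1-z)^\sigma A=\frac1m(1-z^m)(1-z)^{\sigma-1}$,
\[
\wt\bigl((1-z)^\sigma A\bigr)=\frac1m\Bigl(\sum_{k<m}b_k+\sum_{k\ge m}(b_{k-m}-b_k)\Bigr)=\frac2m\sum_{k<m}b_k=O(m^{-\sigma}).
\]
Taking the $\ell$th power gives $\wt((1-z)^sA^\ell)=O(m^{-s})$. We also have $\wt(A)=1$ and $\wt((1-z)^s-T_n)=\sum_{k>n}\abs{c_k}=O(n^{-s})$. Thus $\wt(T_nA^\ell)=O(m^{-s})$. Finally, $g_m=A^\ell\sum_{j=0}^{2\ell-1}(1-A^\ell)^j$, and the last sum has weight at most $4^\ell$.
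\end{proof}

\subsubsection{Estimation with a promise}

\begin{lemma}\label{lem:promise}
For $u,\xi\in(0,1]$, there is an algorithm $\mathsf{Est}(u,\xi,\delta)$ of cost $O(r^{2/\alpha}u^{-4/\alpha}\xi^{-3-2/\alpha}\log(2/\delta))$ with the following guarantee. If $P\le u$, its output is within $\xi u$ of $P$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Set
\[
\beta=u^{1/\alpha},\qquad
n=\ceil*{\Bigl(\frac{8Cr}{\xi u}\Bigr)^{2/\alpha}},\qquad
\gamma=\frac{\xi^{1/(2\ell)}}{4\ell},\qquad
m=\ceil*{\frac{\gamma\sqrt n}{\beta}}.
\]
The algorithm estimates $F_n(p_ng_m)$ within $\xi u/2$ by Theorem~\ref{thm:test}.

Since $\sqrt n\ge1/\beta$, we have $m\le n$, so $p_ng_m$ has degree $O(n)$. By Lemma~\ref{lem:weight}, its weight is $O((\beta/\gamma)^s)=O(\beta^s\xi^{-1/2})$. As $u=\beta^{s+1}$, the cost is $O(n\beta^{-2}\xi^{-3}\log(2/\delta))$, which is the stated bound.

Now suppose $P\le u$, so that every eigenvalue $x$ is at most $\beta$. The polynomial $A^\ell$ is a convex combination of monomials $z^j$ with $j\le\ell(m-1)$. For each of them,
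\[
\abs{z_x^j-1}\le(1+\beta/\sqrt n)^j-1\le e^{\ell\gamma}-1\le2\ell\gamma.
\]
Hence $\abs{1-g_m(z_x)}\le(2\ell\gamma)^{2\ell}\le\xi/4$, and in particular $\abs{g_m(z_x)}\le2$. By Lemma~\ref{lem:power},
\[
\abs{P-F_n(p_ng_m)}\le\sum_x\Bigl(x^\alpha\abs{1-g_m(z_x)}+2\abs{x^\alpha-x\,p_n(z_x)}\Bigr)
\le\frac{\xi u}4+2Crn^{-\alpha/2}\le\frac{\xi u}2.\qedhere
\]
\end{proof}

\subsubsection{Removing the promise}

\begin{algorithm}[htp]
\caption{Estimating $P=\tr(\rho^\alpha)$ for $\alpha>1$}\label{alg:gt1}
\begin{algorithmic}[1]
\State $J\gets\floor{s\log_2r}$, \ $j\gets0$.
\While{$j<J$ and $\mathsf{Est}(2^{-j},\frac18,2^{j-J-1}\delta)\le\frac38\cdot2^{-j}$}
\State $j\gets j+1$.
\EndWhile
\State \Return $\mathsf{Est}(2^{-j},\varepsilon'/4,\delta/2)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:gt1}]
Run Algorithm~\ref{alg:gt1}. The failure parameters of its calls sum to at most $\delta$. So, with probability at least $1-\delta$, every call whose promise holds is accurate. Assume this event.

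The promise $P\le2^{-j}$ holds at the start. It is preserved, because $j$ increases only if $P\le(\frac38+\frac18)2^{-j}$. If the loop stops with $j<J$, then $P>(\frac38-\frac18)2^{-j}$. If it stops with $j=J$, then $P\ge r^{-s}>2^{-j-1}$. In both cases $2^{-j}<4P$, so the output satisfies \eqref{eq:rel}.

Since $2^J\le r^{\alpha-1}$, the last call always has the cost stated in the theorem. Writing $t=J-j$, the calls in the loop cost at most
\[
\sum_{t\ge1}O\bigl(r^{4-2/\alpha}\,2^{-4t/\alpha}\,(t+\log(2/\delta))\bigr)=O\bigl(r^{4-2/\alpha}\log(2/\delta)\bigr).\qedhere
\]
\end{proof}

\section{Samplizer}\label{sec:samp}

A unitary $U$ is a \emph{block-encoding} of $\rho/2$ with $a$ ancillas if $(\bra{0^a}\otimes I)U(\ket{0^a}\otimes I)=\rho/2$. A $Q$-query circuit consists of fixed gates and at most $Q$ uses of $U$, $U^\dagger$, or their controlled versions. We write $\mathcal C[U]$ for its channel. A \emph{simulator} with $M$ samples is a fixed circuit that acts on its input, $\rho^{\otimes M}$, and fresh ancillas, and then discards the samples and those ancillas. We write $\mathcal E[\rho]$ for its channel.

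The distance $\norm{\cdot}_{\tr}$ between two channels is the largest trace norm of the difference of their outputs on a common input state. The diamond distance $\norm{\cdot}_\diamond$ also allows a reference system. Both are subadditive under composition.

\subsection{A direct construction}

Let $X$ be the Pauli operator on one ancilla qubit. We simulate the block-encoding
\[
U_\rho=I\otimes\frac\rho2-iX\otimes\sqrt{I-\rho^2/4}.
\]
For $a>1$ ancillas, tensor it with the identity.

\begin{theorem}\label{thm:samp}
Every $Q$-query circuit has a simulator with $\norm{\mathcal E[\rho]-\mathcal C[U_\rho]}_\diamond\le\delta$ for all $\rho$. It uses at most $24Q^2/\delta$ samples and $O(Q^2\log(N)/\delta)$ additional gates.
\end{theorem}

\begin{proof}
Write $\arcsin(x/2)=\sum_{k\ge1}\theta_kx^k$, where $0\le\theta_k\le2^{-k}$. Then
\begin{equation}\label{eq:prod}
U_\rho=(-iX\otimes I)\,e^{iX\otimes\arcsin(\rho/2)}=(-iX\otimes I)\prod_{k\ge1}e^{i\theta_kX\otimes\rho^k}.
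\end{equation}

Let $\Gamma$ be the cyclic shift of the data register and $k$ fresh samples, and put $H=\ket0\bra1\otimes\Gamma+\ket1\bra0\otimes\Gamma^\dagger$. The unitary $e^{itH}$ is $e^{itX}$ conjugated by a controlled shift, so it takes $O(k\log N)$ gates. Computing in an eigenbasis of $\rho$, the partial traces of $\Gamma(I\otimes\rho^{\otimes k})$ and $\Gamma^\dagger(I\otimes\rho^{\otimes k})$ over the samples both equal $\rho^k$. Thus, for any state $\omega$ of the other registers, including a reference system,
\[
\tr_{\text{samples}}\,[H,\omega\otimes\rho^{\otimes k}]=[X\otimes\rho^k,\omega].
\]
For Hermitian $G$ with $\norm G\le1$ and any state $\nu$, Taylor's theorem gives $\norm{e^{itG}\nu e^{-itG}-\nu-it[G,\nu]}_1\le2t^2$. Use this for $G=H$ and for $G=X\otimes\rho^k$. It follows that applying $e^{itH}$ and discarding the samples implements $e^{itX\otimes\rho^k}$ within diamond distance $4t^2$.

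Let $J=\ceil{\log_2(6Q/\delta)}$. For $k\le J$, implement the $k$th factor of \eqref{eq:prod} by $2^{J-k}$ such steps, each with $t=\theta_k2^{k-J}\le2^{-J}$. There are fewer than $2^J$ steps, so their total error is at most $4\cdot2^{-J}$. Omitting the factors with $k>J$ adds at most $2\sum_{k>J}\theta_k\le2\cdot2^{-J}$. One query thus has error at most $\delta/Q$, and it uses $\sum_{k\le J}k2^{J-k}\le2^{J+1}\le24Q/\delta$ samples.

For $U_\rho^\dagger$, replace $t$ by $-t$ and $-iX$ by $iX$. For a controlled query, control the gates $\mp iX$ and $e^{itX}$; the same argument applies with $\ket1\bra1\otimes H$ in place of $H$. Summing over the $Q$ queries proves the theorem.
\end{proof}

\subsection{Optimality}

\begin{theorem}\label{thm:samp-lb}
Let $Q\ge2$, $a\ge1$, and $\delta\le1/14$. There is a $Q$-query circuit with the following property. Suppose that a simulator with $M$ samples satisfies, for every $\rho$, $\norm{\mathcal E[\rho]-\mathcal C[U]}_{\tr}\le\delta$ for some block-encoding $U$ of $\rho/2$ with $a$ ancillas. Then $M=\Omega(Q^2/\delta)$.
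\end{theorem}

\begin{proof}
Let $R=2\ket{0^a}\bra{0^a}\otimes I-I$ and $h=\floor{Q/2}$. The circuit is $(RU^\dagger RU)^h$, the iteration familiar from amplitude amplification.

Take $\rho=\lambda\ket0\bra0+(1-\lambda)\ket1\bra1$ with $\lambda\in[\frac14,\frac34]$, and write $\lambda/2=\cos\varphi$ with $\varphi\in(0,\pi/2)$. Put $\ket v=\ket{0^a}\ket0$ and $\ket w=U^\dagger\ket v$. For any block-encoding $U$ of $\rho/2$,
\[
\langle v|w\rangle=\cos\varphi,\qquad R\ket w=\lambda\ket v-\ket w,\qquad U^\dagger RU\ket v=\lambda\ket w-\ket v.
\]
Also, $R$ fixes $\ket v$ and $U^\dagger RU$ fixes $\ket w$. On the real plane spanned by these vectors, the two operators are therefore reflections, and their product is a rotation by $2\varphi$.

Apply the simulator $t=\floor{1/(2\delta)}$ times to $\ket v$, and test whether the result is $\ket v$. With $D=2ht\ge14$, the test accepts with probability within $t\delta/2\le\frac14$ of $\cos^2(D\varphi)$. As $\lambda$ varies, $\varphi$ covers an interval of length at least $\frac14>\pi/D$. This interval contains two consecutive multiples of $\pi/(2D)$. They give values $\lambda,\lambda'$ with $\abs{\lambda-\lambda'}\le\pi/D$ whose acceptance probabilities differ by at least $\frac12$.

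The $tM$ samples used are classical coin flips, so their total variation distance in the two cases is at least $\frac12$. By Pinsker's inequality, their relative entropy is at least $\frac12$. The relative entropy of one flip is at most $(\lambda-\lambda')^2/(\lambda'(1-\lambda'))=O(D^{-2})$. Hence $M=\Omega(D^2/t)=\Omega(Q^2/\delta)$.
\end{proof}

\begin{thebibliography}{WKHY25}

\bibitem[AISW20]{AISW20}
J.~Acharya, I.~Issa, N.~V. Shende, and A.~B. Wagner.
Estimating quantum entropy.
\emph{IEEE Journal on Selected Areas in Information Theory}, 1(2):454--468, 2020.

\bibitem[AJL09]{AJL09}
D.~Aharonov, V.~Jones, and Z.~Landau.
A polynomial quantum algorithm for approximating the Jones polynomial.
\emph{Algorithmica}, 55(3):395--421, 2009.

\bibitem[AM26]{AM26}
M.~Arihara and M.~Murao.
Sample-query interconversion of block encoding of unknown quantum states.
arXiv:2608.22470, 2026.

\bibitem[CGW26]{CGW26}
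Z.~Chen, M.~Gao, and Q.~Wang.
Optimal von Neumann entropy estimation.
arXiv:2608.11151, 2026.

\bibitem[CW26]{CW26}
K.~Chen and Q.~Wang.
Nearly sample-optimal estimators for quantum R\'enyi and Tsallis entropies.
arXiv:2608.18070, 2026.

\bibitem[CWZ25]{CWZ25}
K.~Chen, Q.~Wang, and Z.~Zhang.
A list of complexity bounds for property testing by quantum sample-to-query lifting.
arXiv:2512.01971, 2025.

\bibitem[FOW26]{FOW26}
M.~Fanizza, R.~O'Donnell, and C.~Wadhwa.
Spectrum estimation is almost as hard as tomography.
arXiv:2607.29680, 2026.

\bibitem[GP22]{GP22}
A.~Gily\'en and A.~Poremba.
Improved quantum algorithms for fidelity estimation.
arXiv:2203.15993, 2022.

\bibitem[GSLW19]{GSLW19}
A.~Gily\'en, Y.~Su, G.~H. Low, and N.~Wiebe.
Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics.
In \emph{STOC}, pages 193--204, 2019.

\bibitem[Hoe63]{Hoe63}
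W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[KLL+17]{KLL+17}
S.~Kimmel, C.~Y.-Y. Lin, G.~H. Low, M.~Ozols, and T.~J. Yoder.
Hamiltonian simulation with optimal sample complexity.
\emph{npj Quantum Information}, 3:13, 2017.

\bibitem[KTH+26]{KTH+26}
J.~Kato, A.~Tanji, H.~Harada, K.~Wada, K.~Ito, and N.~Yamamoto.
Adaptive identification of low-degree polynomials in quantum singular value transformation: application to nonlinear quantum properties estimation.
arXiv:2606.10994, 2026.

\bibitem[LMR14]{LMR14}
S.~Lloyd, M.~Mohseni, and P.~Rebentrost.
Quantum principal component analysis.
\emph{Nature Physics}, 10(9):631--633, 2014.

\bibitem[TWZ25]{TWZ25}
E.~Tang, J.~Wright, and M.~Zhandry.
Conjugate queries can help.
arXiv preprint, 2025.

\bibitem[Wan26]{Wan26}
Q.~Wang.
A unified complexity framework for quantum property testing.
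arXiv:2608.02600, 2026.

\bibitem[WKHY25]{WKHY25}
K.~Wada, J.~Kato, H.~Harada, and N.~Yamamoto.
State-to-Hamiltonian conversion with a few copies.
arXiv:2509.14791, 2025.

\bibitem[WZ24a]{WZ24}
Q.~Wang and Z.~Zhang.
Time-efficient quantum entropy estimator via samplizer.
arXiv:2401.09947. Extended abstract in \emph{ESA}, pages 101:1--101:15, 2024. Theorem numbers refer to the full version.

\bibitem[WZ24b]{WZ24b}
Q.~Wang and Z.~Zhang.
Sample-optimal quantum estimators for pure-state trace distance and fidelity via samplizer.
arXiv:2410.21201, 2024.

\bibitem[WZW23]{WZW23}
Y.~Wang, B.~Zhao, and X.~Wang.
Quantum algorithms for estimating quantum entropies.
\emph{Physical Review Applied}, 19(4):044041, 2023. arXiv:2203.02386.

\bibitem[YLLW24]{YLLW24}
H.~Yao, Y.~Liu, T.~Lin, and X.~Wang.
Sample-efficient estimation of nonlinear quantum state functions.
arXiv:2412.01696, 2024.

\end{thebibliography}

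\end{document}
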